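# Exactly Minimax Core Shrinkage for Matrix-variate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking a sample covariance matrix towards the separable model can greatly reduce risk when the population is nearly separable. However, estimators that act on the core of the sample covariance are equivariant under a non-amenable group, so classical theory gives no reason to expect any of them to be minimax. In this article we construct one that is exactly minimax under Stein's loss over all covariance matrices, at sample sizes only slightly above the dimension. We then make it adaptive while preserving exact minimaxity. The resulting estimator satisfies an oracle inequality that requires no condition on the population covariance, and its leading constant is sharp when the sample size is large relative to the dimension. For general reductive groups, equivariant minimax estimators exist in large samples if an explicit index of the group is below one half, and do not exist if it is above one half.

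## 1 Introduction

Let $S$ be the sample covariance matrix of $n$ independent mean-zero normal $p_1\times p_2$ matrices, so that $nS\sim\text{Wishart}_p(\Sigma,n)$ with $p=p_1p_2$. The matrix $\Sigma$ has about $p^2/2$ free entries, whereas a separable matrix $\Sigma_2\otimes\Sigma_1$ has about $(p_1^2+p_2^2)/2$. To move between these extremes, Hoff, McCormack and Zhang (2022) write $S=\hat K^{1/2}\hat C\hat K^{1/2}$, where $\hat K$ is the separable MLE, and shrink the *core* $\hat C$ towards the identity. In their simulations this does about as well as an oracle Bayes estimator. They prove consistency, and leave the risk theory of core shrinkage open.

The basic question for such a theory is whether the gain near the separable model must be paid for elsewhere. We study it for $n\ge p$ under Stein's loss,
$$
L(\delta,\Sigma)=\operatorname{tr}(\Sigma^{-1}\delta)-\log|\Sigma^{-1}\delta|-p,\qquad R(\delta,\Sigma)=\mathrm E\,L(\delta(S),\Sigma).
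$$
James and Stein (1961) showed that the minimax risk over all positive definite $\Sigma$ is
$$
R_*=b(n)+\sum_{i=1}^p\log a_i,\qquad a_i=\frac{n+p+1-2i}{n},\qquad b(\nu)=\sum_{i=1}^p\big(\log\nu-\mathrm E\log\chi^2_{\nu-i+1}\big).
$$
This is strictly less than the risk $b(n)$ of $S$, which is the best estimator equivariant under $GL_p$. The Hunt–Stein theorem supplies equivariant minimax estimators for amenable groups (Kiefer, 1957), and $GL_p$ is not amenable. Neither is the group $GL_{p_1,p_2}=\{A_2\otimes A_1\}$ of row and column transformations, under which core shrinkage is equivariant. One might therefore expect core shrinkage to be incompatible with minimaxity.

In this article we show that the two are compatible. An exactly minimax $GL_{p_1,p_2}$-equivariant estimator exists whenever $p_1,p_2\ge2$ and
$$
n\ge p+6\max(p_1/p_2,\;p_2/p_1).
$$
Moreover, let $\Delta(\Sigma)$ be the minimum of $L(K,\Sigma)$ over separable $K$. For $n\ge3p$ and any $\varepsilon>0$, we construct an equivariant estimator satisfying
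$$
R(\hat\Sigma,\Sigma)\le\min\Big\{R_*,\;(1+\varepsilon)\Delta(\Sigma)+M_\varepsilon\frac{p_1^2+p_2^2}{n}\Big\}\qquad\text{for every }\Sigma,
$$
where $M_\varepsilon$ depends only on $\varepsilon$. When $n/p$ is large, $\Delta$ can be improved to $\Delta R_*/(\Delta+R_*)$. The estimator then matches the oracle Bayes risk up to a factor near one and the same remainder.

The closest earlier results are of two kinds. For unstructured $\Sigma$, Takemura (1984) and Dey and Srinivasan (1985), the latter following Stein, obtained minimax estimators equivariant under the orthogonal group, which is compact. For matrix and array data, Gerard and Hoff (2015) obtained estimators that are minimax within the separable model, using triangular and orthogonal groups. The error bounds of Franks et al. (2021) and He and Cheng (2026) also assume separability. Beyond that model, Sung and Hoff (2025) and Sung (2025) study partially isotropic cores, and Thornton (2026) studies convex shrinkage towards a symmetrized sample covariance. We know of no earlier estimator that adapts to separability and attains $R_*$.

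In Section 2 we derive an unbiased risk formula for estimators that shrink the eigenvalues of a core. Section 3 contains the two constructions. Both apply to general reductive groups, and in Section 4 we show that the condition they place on the group is sharp apart from a boundary case. Section 5 discusses what remains open. Proofs are in an appendix.

## 2 Core estimators and their risk

### 2.1 Equivariance and the index of a group

An estimator is *$G$-equivariant* if $\delta(gSg^\top)=g\delta(S)g^\top$ for all $g\in G$. For $G=GL_{p_1,p_2}$ this gives $\delta(S)=\hat K^{1/2}\delta(\hat C)\hat K^{1/2}$, so an equivariant estimator is a rule for modifying the sample core.

Throughout, $n\ge p\ge2$, and $G$ is an algebraic subgroup of $GL_p$ that is closed under transposition and contains the scalar matrices. Let $\mathfrak g$ be its Lie algebra, $\mathfrak p$ the space of symmetric matrices in $\mathfrak g$, and $d=\dim\mathfrak p$. The covariance model of $G$ is
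$$
\mathcal K=\{gg^\top:g\in G\}=\exp\mathfrak p,
$$
a closed subset of the cone $\mathcal S_p^+$ of positive definite matrices. We put $\Delta(\Sigma)=\min_{K\in\mathcal K}L(K,\Sigma)$. For $GL_{p_1,p_2}$, the model is the separable one and $d=\binom{p_1+1}2+\binom{p_2+1}2-1\ge p$.

For symmetric $X$ with eigenvalues $x_i$, let $\rho(X)=\sum_{i<j}|x_i-x_j|$. For $X\in\mathfrak p$, let $\rho_G(X)$ be the sum of the positive eigenvalues of the map $Y\mapsto XY-YX$ on $\mathfrak g$.

**Definition 1.** The *index* $\beta_G$ is the maximum of $\rho_G(X)/\rho(X)$ over non-scalar $X\in\mathfrak p$, or zero if there is no such $X$.

This quantity comes from Benoist and Kobayashi (2015), for whom $\beta_G\le1/2$ is the criterion for $L^2(GL_p/G)$ to be tempered. Here it measures the volume growth of the model. The invariant measure on $\mathcal K$ is $dK=J(X)\,dX$ in the coordinates $K=e^X$, where $J(X)=\prod_\omega\sinh(\omega/2)/(\omega/2)$ and $\omega$ runs over the positive eigenvalues just mentioned (Helgason, 1984). Hence
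$$
\max\Big\{1,\;e^{\rho_G(X)/2}\prod_\omega(1+\omega)^{-1}\Big\}\le J(X)\le e^{\rho_G(X)/2}.\tag{1}
$$
The same formula, with $X$ traceless, gives the invariant measure on $\mathcal K_1=\{K\in\mathcal K:|K|=1\}$.

**Proposition 1.** *If $G=GL_{p_1,p_2}$ and $p_0=\min(p_1,p_2)\ge2$, then $\beta_G\le2/\{p_0(p_0+1)\}\le1/3$.*

Passing to a subgroup cannot increase the index, so the bound $1/3$ also holds for arrays with three or more modes.

### 2.2 Unbiased risk estimation

Regard $\delta$ as a vector field on $\mathcal S_p^+$, and let $\operatorname{div}\delta$ be the trace of its derivative. Put $D=S^{-1/2}\delta S^{-1/2}$ and $\gamma=(n-p-1)/n$, and define
$$
\ell(\delta)=\gamma\operatorname{tr}D+\frac2n\operatorname{div}\delta,\qquad r(\delta)=\ell(\delta)-p-\log|D|-\sum_i\log a_i.
$$
Call $\delta$ *regular* if $D$ is bounded and the distributional divergence of $\delta$ is a locally integrable function. We use the identity of Stein (1975) and Haff (1979) in the following form.

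**Proposition 2.** *If $\delta$ is regular, $r(\delta)\le F$ almost everywhere and $\mathrm E|F(S)|<\infty$, then $R(\delta,\Sigma)\le R_*+\mathrm E F(S)$.*

To apply this to core shrinkage we must account for the dependence of the fitted Kronecker covariance on the data. For $K\in\mathcal K$, let $c_1\ge\dots\ge c_p$ be the eigenvalues of $C=K^{-1/2}SK^{-1/2}$. Let $\psi$ be twice continuously differentiable, with $\psi''>0$ and $\psi(t)\to\infty$ as $|t|\to\infty$. Define
$$
k_\psi(S)=\arg\min_{K\in\mathcal K}\sum_i\psi(\log c_i).
$$
The choice $\psi(t)=e^t-t$ gives the MLE $\hat K$, whose differential was computed by Sung (2025).

**Proposition 3.** *The map $k_\psi$ is well defined, equivariant and continuously differentiable. Let $\phi$ be a positive, continuously differentiable function, and let $\delta=K^{1/2}\phi(C)K^{1/2}$ with $K=k_\psi(S)$. Then*
$$
\operatorname{div}\delta=\sum_{i\le j}\left\{(1-h_{ij})\frac{\phi(c_i)-\phi(c_j)}{c_i-c_j}+h_{ij}\frac{\phi(c_i)+\phi(c_j)}{c_i+c_j}\right\},\tag{2}
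$$
*where the first quotient means $\phi'(c_i)$ if $c_i=c_j$. The numbers $h_{ij}=h_{ij}(S)$ do not depend on $\phi$, lie in $[0,1]$, and sum to $d$.*

Setting $h_{ij}=0$ gives Stein's formula for a known $K$. The $h_{ij}$ are the leverages of a weighted regression on $\mathfrak p$, and their sum is $d$ however ill-conditioned the core may be.

## 3 Minimax core shrinkage

### 3.1 Averaging over the Kronecker covariance

For fixed $K$, write $C=U\operatorname{diag}(c_i)U^\top$ and let
$$
\delta_K=K^{1/2}U\operatorname{diag}(c_i/a_i)U^\top K^{1/2},
$$
with the factors $1/a_i$ averaged over any tied eigenvalues. This is Stein's minimax estimator (Dey and Srinivasan, 1985), applied after whitening by $K$. Takemura's device of averaging uniformly over the group is unavailable, since $\mathcal K_1$ generally has infinite volume. We use data-dependent weights instead. Define
$$
\beta(y)=\frac{y\log y-y+1}{(y-1)^2}=\int_0^1\frac{1-s}{1+s(y-1)}\,ds,\qquad\kappa=\frac{n+p-1}{n-p+1},\qquad\beta_n=\beta(\kappa).
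$$
The function $\beta$ is decreasing, and $\beta_n$ increases to $1/2$ as $n\to\infty$. Our first estimator is
$$
\delta_0=\int_{\mathcal K_1}\delta_K\,\pi(K\mid S)\,dK,\qquad\pi(K\mid S)\propto\prod_{i<j}(c_j/c_i)^{\beta_n/2}.\tag{3}
$$

**Theorem 1.** *If $\beta_G<\beta_n$, then $\delta_0$ is well defined and $G$-equivariant, and $R(\delta_0,\Sigma)<R_*$ for every $\Sigma\in\mathcal S_p^+$.*

The exponent in (3) has to be large enough for the weights to be integrable. It also has to be small enough that the cost of their dependence on $S$ is covered by the convexity of the loss. The same balance between cost and convexity appears for normal means in George (1986) and Leung and Barron (2006).

**Corollary 1.** *Let $p_1,p_2\ge2$ and $q=\max(p_1/p_2,p_2/p_1)$. A $GL_{p_1,p_2}$-equivariant minimax estimator exists if $n\ge p+6q$. If $4q\le\log(2p-1)-1$, one exists for every $n\ge p$.*

The second condition holds, for example, for square matrices of size at least $9\times9$.

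### 3.2 Adapting to the degree of separability

We now shrink $\delta_0$ towards a fitted element of $\mathcal K$. Write
$$
\lambda(x)=x-1-\log x,\qquad\eta=p/n,\qquad\tau=p^2/(2n),\qquad x_i=\gamma/c_i.
$$
For a constant $B>1$, define a penalty and a measure of lack of fit by
$$
\theta(x)=\theta_0\frac{(x-B^2)_+^3}{x^2},\qquad\theta_0=\frac{2\eta}{\gamma(B-1)^3},\qquad T=\min_{K\in\mathcal K}\sum_i\{\lambda(x_i)+\theta(x_i)\}.
$$
Without the penalty, the criterion is the unbiased risk estimate of the fixed matrix $K$, up to a constant. At the minimizing $K$, put
$$
\delta_1=K^{1/2}\phi(C)K^{1/2},\qquad\phi(c)=1-(1-B^3c/\gamma)_+^B.
$$
Thus $\delta_1$ equals $K$ except in directions where the sample variance is unusually small. The final estimator is
$$
\hat\Sigma=\{1-w(T)\}\,\delta_0+w(T)\,\delta_1.\tag{4}
$$
The weight equals one for small $T$ and has a James–Stein tail:
$$
w=\zeta+(1-\zeta)v,\qquad\zeta(T)=\min\Big\{1,\frac{(T_0+\xi-T)_+}{\xi}\Big\},\qquad v(T)=\frac\tau N\Big(\frac1T-\frac1{\alpha_0p}\Big)_+.
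$$
The non-random constants $B,N,\alpha_0,T_0,\xi$ are specified in the proof. When $d+p$ is comparable to $p^2$ we simply use $\hat\Sigma=\delta_0$.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $M_\varepsilon$, depending only on $\varepsilon$, such that the following hold whenever $\beta_G+\varepsilon\le\beta_n$.*

1. *The equivariant estimator $\hat\Sigma$ can be tuned so that, for every $\Sigma\in\mathcal S_p^+$,*
$$
R(\hat\Sigma,\Sigma)\le\min\Big\{R_*,\;(1+\varepsilon)\Delta(\Sigma)+M_\varepsilon\frac{d+p}n\Big\}.
$$
2. *If $n\ge M_\varepsilon p$, it can be tuned so that, for every $\Sigma\in\mathcal S_p^+$,*
$$
R(\hat\Sigma,\Sigma)\le\min\Big\{R_*,\;(1+\varepsilon)\frac{\Delta(\Sigma)R_*}{\Delta(\Sigma)+R_*}+M_\varepsilon\frac{d+p}n\Big\}.
$$

For matrix or array data, the hypothesis holds for all $\varepsilon\le1/24$ when $n\ge3p$, because then $\beta_n\ge\beta(2)>3/8$. By Proposition 1, any fixed ratio $n/p>1$ suffices, for small $\varepsilon$, once $p_1$ and $p_2$ are large.

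The leading term in part 2 has the form found by Pinsker (1980) for normal means. It yields a comparison with the oracle in the inverse-Wishart model of Hoff, McCormack and Zhang.

**Corollary 2.** *Suppose $\Sigma^{-1}\sim\mathrm{Wishart}_p(V^{-1},\nu)$, with $V\in\mathcal K$ and $\nu\ge p$. The Bayes risk of an oracle who knows $(V,\nu)$ is $b(n+\nu)$. After enlarging $M_\varepsilon$, the estimator in part 2 has average risk at most*
$$
(1+2\varepsilon)\,b(n+\nu)+M_\varepsilon(d+p)/n
$$
*for all such $(V,\nu)$. The factor $1+\varepsilon$ in part 2 cannot be replaced by a constant less than one.*

## 4 Groups with no equivariant minimax estimator

By Theorem 1, an index below $1/2$ gives equivariant minimax estimators for all large $n$. This threshold cannot be raised.

**Theorem 3.** *If $\beta_G>1/2$, then for all sufficiently large $n$, every $G$-equivariant estimator has maximum risk greater than $R_*$.*

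The group $GL_p$ has index one, in agreement with James and Stein's result. For another example, let $G$ consist of block-diagonal matrices with blocks of sizes $m$ and $p-m$. Taking $X=e_1e_1^\top$ gives $\beta_G\ge(m-1)/(p-1)$. So if the two sizes differ by at least two, equivariant shrinkage towards independence of the blocks cannot be minimax in large samples.

The proof uses the relation between Bayes risks and Dirichlet integrals (Brown, 1971; Bickel, 1981), and the relation between orbit growth and the bottom of the spectrum that is familiar from hyperbolic geometry (Sullivan, 1987).

## 5 Discussion

Separability can be exploited at no cost in worst-case risk because the volume of the separable model grows slowly relative to that of the full cone. The same holds for separable array models of any order.

Several cases remain open. We have not treated $\beta_G=1/2$, the sample sizes between $p$ and $p+6q$ that Corollary 1 omits, or singular sample covariance matrices. The constants in Theorem 2 were chosen for the proof, and we have not studied the estimators numerically. In practice the integral (3) would have to be approximated, and the weight in (4) would need less conservative tuning.

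## Proofs

All matrix norms are Frobenius norms. We write $dF(E)$ for the derivative of $F(S)$ in the direction $E$.

### Proof of Proposition 1

Let $X=I\otimes X_1+X_2\otimes I$. Then $\rho_G(X)=\rho(X_1)+\rho(X_2)$. The eigenvalues of $X$ are $x_a+y_b$, where $x_a$ and $y_b$ are those of $X_1$ and $X_2$.

Pairs of eigenvalues that share an index contribute $p_2\rho(X_1)+p_1\rho(X_2)$ to $\rho(X)$. For $a<a'$ and $b<b'$, put $u=x_a-x_{a'}$ and $v=y_b-y_{b'}$. The two remaining pairs with these indices contribute $|u+v|+|u-v|\ge|u|+|v|$. Therefore
$$
\rho(X)\ge\binom{p_2+1}2\rho(X_1)+\binom{p_1+1}2\rho(X_2).\qquad\square
$$

### Proof of Proposition 2

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\chi_k(S)=\chi\{(\operatorname{tr}S+\operatorname{tr}S^{-1})/k\}$. Integration by parts against the Wishart density gives
$$
\mathrm E[\chi_k\operatorname{tr}(\Sigma^{-1}\delta)]=\mathrm E[\chi_k\ell(\delta)]+\tfrac2n\mathrm E[d\chi_k(\delta)].
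$$
Since $D$ is bounded, $d\chi_k(\delta)$ is uniformly bounded and tends to zero pointwise. Thus
$$
\mathrm E[\chi_kL(\delta,\Sigma)]\le\mathrm E\Big[\chi_k\Big(F+\sum_i\log a_i-\log|\Sigma^{-1}S|\Big)\Big]+o(1).
$$
Apply Fatou's lemma on the left and dominated convergence on the right, and use $\mathrm E\log|\Sigma^{-1}S|=-b(n)$. $\square$

### Proof of Proposition 3

For a continuously differentiable function $\phi$, let $\phi^{[1]}$ be its matrix of divided differences at the $c_i$. In an eigenbasis of $C$, the derivative of $\phi(C)$ is $E\mapsto\phi^{[1]}\circ E$, where $\circ$ is the entrywise product (Bhatia, 1997, Theorem V.3.3). Put
$$
\chi(c)=\psi'(\log c),\qquad m_{ij}=(c_i+c_j)/2,\qquad\omega_{ij}=\chi^{[1]}_{ij}m_{ij}>0.
$$

The criterion is coercive, so it has a minimizer. Any two points of $\mathcal K$ lie on a curve $ge^{sX}g^\top$ with $g\in G$ and $X\in\mathfrak p$. Along it, the $c_i$ are the eigenvalues of $C_s=e^{-sX/2}g^{-1}Sg^{-\top}e^{-sX/2}$, and $dC_s/ds=-m\circ X$. The criterion therefore has first derivative $-\operatorname{tr}\{\chi(C_s)X\}$ and second derivative $\sum_{i,j}\omega_{ij}X_{ij}^2>0$.

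It follows that the minimizer is unique, and hence equivariant. It is characterized by $\chi(C)\perp\mathfrak p$, and it is continuously differentiable by the implicit function theorem.

The divergence of an equivariant field is invariant, so we may assume $k_\psi(S)=I$. Put $X=dk_\psi(E)\in\mathfrak p$. Then $dC(E)=E-m\circ X$, and differentiating $\chi(C)\perp\mathfrak p$ gives
$$
\chi^{[1]}\circ(E-m\circ X)\perp\mathfrak p.
$$
Thus $X$ is the orthogonal projection of the matrix $(E_{ij}/m_{ij})$ onto $\mathfrak p$ for the inner product $\sum\omega_{ij}X_{ij}Y_{ij}$. The elementary symmetric matrices are orthogonal for this inner product. So the diagonal entries $h_{ij}$ of the projection in that basis lie in $[0,1]$ and sum to $d$. Finally,
$$
d\delta(E)_{ij}=\phi^{[1]}_{ij}(E_{ij}-m_{ij}X_{ij})+\tfrac12\{\phi(c_i)+\phi(c_j)\}X_{ij},
$$
and the trace of this linear map is (2). $\square$

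### Proof of Theorem 1

Put
$$
f(S,K)=\sum_{i<j}\log(c_i/c_j)=\sum_i(p+1-2i)\log c_i,\qquad Z_\beta(S)=\int_{\mathcal K_1}e^{-\beta f(S,K)/2}\,dK.
$$
The function $f$ is symmetric, invariant under joint congruence, and unchanged by rescaling either argument. It satisfies the triangle inequality, by the log-majorization of the singular values of a product (Bhatia, 1997, Section III.4).

Since $f(I,e^X)=\rho(X)$ is a norm on traceless matrices, (1) shows that $Z_\beta(I)<\infty$ for $\beta>\beta_G$. By the triangle inequality, $Z_\beta(S)$ is then finite for all $S$. Equivariance of $\delta_0$ follows because $K\mapsto gKg^\top/|\det g|^{2/p}$ preserves $dK$, and $\delta_K$ is unchanged by rescaling $K$.

*A single target.* Let $u_i$ be orthonormal eigenvectors of $S^{1/2}K^{-1}S^{1/2}$ with eigenvalues $c_i$, and put $A_K=\sum_ia_iu_iu_i^\top$. Where the $c_i$ are distinct,
$$
\delta_K=S^{1/2}A_K^{-1}S^{1/2},\qquad df(E)=n\operatorname{tr}\{(A_K-I)S^{-1/2}ES^{-1/2}\}.\tag{5}
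$$
Differentiating the eigendecomposition gives
$$
\operatorname{div}\delta_K=\sum_i\frac1{a_i}+\sum_{i<j}\frac{c_i/a_i-c_j/a_j}{c_i-c_j}.
$$
Since $\gamma+2(p+1-i)/n=a_i$, this yields
$$
\ell(\delta_K)=p-\sigma_K,\qquad\sigma_K=\frac2n\sum_{i<j}\frac{a_j^{-1}-a_i^{-1}}{c_i/c_j-1}>0.\tag{6}
$$

This divergence is also the distributional one. It is locally integrable because the Jacobian of the eigendecomposition contains the factor $\prod(c_i-c_j)$. For the same reason, the set where some eigenvalue gap is below $t$ has local volume $O(t^2)$. A cutoff removing that set has gradient $O(1/t)$, and $\delta_K$ is locally bounded, so no singular term arises.

*The mixture.* Let a bar denote averaging over $\pi(K\mid S)$. Put $D_0=\overline{A_K^{-1}}$, $\bar A=\overline{A_K}$ and $\sigma=\overline{\sigma_K}$.

By Fubini's theorem, for almost every $S$ the $c_i$ are distinct for almost every $K$. The function $\log\pi(K\mid S)$ is locally Lipschitz in $S$, uniformly in $K$, and $\operatorname{div}\delta_K\le np/2$. We may therefore test the product rule for $\pi\delta_K$ against a nonnegative test function and integrate over $K$, using Tonelli's theorem for the term $\pi\operatorname{div}\delta_K$. This shows that $\delta_0$ is regular, with
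$$
\operatorname{div}\delta_0=\overline{\operatorname{div}\delta_K+d\log\pi(\delta_K)}.
$$
By (5), $d\log\pi(\delta_K)=-\frac12n\beta_n\operatorname{tr}\{(A_K-\bar A)A_K^{-1}\}$. Hence
$$
\ell(\delta_0)=p-\sigma+\beta_n\{\operatorname{tr}(\bar AD_0)-p\}.
$$

Let $y_i$ be the eigenvalues of $D_0A_K$. They satisfy $0<y_i\le a_1/a_p=\kappa$, and $\overline{\sum_i(1/y_i-1)}=0$ by the definition of $D_0$. Adding $\beta_n-1$ times this zero gives
$$
r(\delta_0)=-\sigma+\overline{\sum_i\{\beta_n(y_i-1)-\log y_i\}}=-\sigma+\overline{\sum_i\frac{(y_i-1)^2}{y_i}\{\beta_n-\beta(y_i)\}}\le-\sigma.\tag{7}
$$
Apply Proposition 2 with $F=-\min(\sigma,1)$. $\square$

### Proof of Corollary 1

Jensen's inequality in the integral defining $\beta$ gives $\beta_n\ge3/(2\kappa+4)$. This exceeds $2/\{p_0(p_0+1)\}$ when
$$
n>(p-1)\Big(1+\frac8{3p_0(p_0+1)-12}\Big).
$$
The last fraction is at most $6/p_0^2$, and $p/p_0^2=q$. This proves the first claim. Under the second condition,
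$$
\beta_n\ge\beta(2p-1)>\frac{\log(2p-1)-1}{2p}\ge\frac2{p_0^2}>\beta_G.\qquad\square
$$

### Proof of Theorem 2

The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $\varepsilon$. From $\log k-2/k\le\mathrm E\log\chi_k^2\le\log k$ we obtain
$$
\frac{p(p-1)}{2(n+p)}\le R_*\le b(n),\qquad\frac{p(p-1)}{2\nu}\le b(\nu)\le\frac{p(p+3)}{2(\nu-p+1)}.\tag{8}
$$

Since $\beta_n\ge\varepsilon$, we have $\kappa\lesssim1$, so $n-p+1\gtrsim n$ and $R_*\lesssim\tau$. If $(d+p)/p^2$ exceeds a threshold depending on $\varepsilon$, both claims therefore hold for $\delta_0$. We assume from now on that $(d+p)/p^2$ is sufficiently small, fixing this threshold after all other constants. In particular $p$ is large and $\gamma\gtrsim1$. Define
$$
T_*=\sum_i\log\frac{a_i}\gamma=\sum_{j=1}^p\log\Big(1+\frac{2j}{\gamma n}\Big),\qquad\text{so that}\qquad\frac{2\tau}{1+\eta}\le T_*\le\frac{2\tau(1+1/p)}\gamma.
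$$

*Choice of constants.* Put
$$
\alpha=(\varepsilon^2/160)^2,\qquad N=B^6(a_1/\gamma)(1+3\sqrt\eta/\gamma)^2,\qquad\xi=M(d+p)/n.
$$
The small constant $\alpha_0\le1$ and the large constant $M$ are fixed below, and implied constants in Steps 1–4 do not depend on $M$. We may assume $\xi\le\alpha\tau$. We require
$$
1-\sqrt\eta-B^{-1/2}\gtrsim1,\qquad2\theta_0B^2/\lambda(B)\le\alpha.\tag{9}
$$

For part 1, take $B\ge2$ large enough for (9), and put $T_0=T_*-2\xi$.

For part 2, put $B=(1+\alpha/2)^{1/6}$ and $T_0=(1+4\sqrt\alpha)\tau$. Take $\eta$ small enough that (9) holds and
$$
N\le1+\alpha,\qquad\eta\le\alpha\alpha_0,\qquad|T_*-2\tau|\le\alpha\tau,\qquad|R_*-\tau|\le\alpha\tau.\tag{10}
$$
The choices of $\alpha_0$ and $M$ remain valid as $\eta$ decreases.

In both cases $\tau/2\le T_0\le T_*-2\xi$, and $v(T)\le1$ for $T\ge T_0$. The function $\theta$ is convex, nondecreasing and twice continuously differentiable. With $\Psi=\lambda+\theta$, Proposition 3 therefore applies to $\psi(t)=\Psi(\gamma e^{-t})$. In Steps 1–4, the $x_i$ are evaluated at the minimizing $K$.

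*Step 1: the gain of $\delta_0$.* We claim that
$$
\sigma\gtrsim\tau\eta\quad\text{if }T\le T_1:=\max(\alpha_0p,T_*).\tag{11}
$$
Since $|\log x|\le\lambda(x)+1$ and $T_1\lesssim p$, the value $f_0=f(S,k_\psi(S))$ is at most $p(T+p)\lesssim p^2$.

Let $\beta'=\beta_n-\varepsilon/2$. By Jensen's inequality, the triangle inequality for $f$, and finally (1) together with the homogeneity of $\rho$,
$$
e^{\varepsilon\bar f/4}\le\frac{Z_{\beta'}(S)}{Z_{\beta_n}(S)}\le e^{f_0/2}\frac{Z_{\beta'}(I)}{Z_{\beta_n}(I)}\le e^{f_0/2}\Big(\frac{\beta_n}{\beta'-\beta_G}\Big)^{d-1}\le e^{f_0/2}\varepsilon^{-d}.
$$
Thus $\bar f\lesssim p^2$.

Since $a_i\le2$, (6) gives $\sigma_K\ge n^{-2}\sum_{i<j}(j-i)c_j/c_i$. The weights $j-i$ are at most $p$ and sum to at least $p^3/8$. Jensen's inequality now gives
$$
\sigma\ge\frac{p^3}{8n^2}\exp(-8\bar f/p^2),
$$
which proves (11).

*Step 2: the risk estimate of $\delta_1$.* Let $D_1=S^{-1/2}\delta_1S^{-1/2}$. The matrix $\gamma D_1$ has eigenvectors $u_i$ and eigenvalues $z_i=x_i\phi(c_i)$. The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$. Hence $z_i=x_i$ if $x_i\le B^3$, and $B^3\le z_i\le\min(x_i,B^4)$ otherwise.

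Optimality of $K$ under rescaling gives $\sum x_i\Psi'(x_i)=0$. It follows that $\sum z_i\le\sum x_i\le p$.

Let $k$ be the number of indices with $x_j>B^3$. For $i\le j$, the first quotient in (2) vanishes unless $x_j>B^3$, and by concavity it lies in $[0,z_i/\gamma]$. The second quotient is at most $B^4/\gamma$. So, for large $M$,
$$
\frac2n\operatorname{div}\delta_1\le\frac{2\eta k}\gamma+\frac{2B^4d}{\gamma n}\le\frac{2\eta k}\gamma+\frac\xi2.\tag{12}
$$
Because $\theta(B^3)=2\eta/\gamma$ and $\lambda(z_i)\le\lambda(x_i)$, we conclude that
$$
r(\delta_1)=\sum_i\lambda(z_i)-T_*+\frac2n\operatorname{div}\delta_1\le T-T_*+\xi/2.\tag{13}
$$

*Step 3: constant weights.* For a constant $u\in[0,1]$, let $\Gamma(u)=r((1-u)\delta_0+u\delta_1)$. This is convex in $u$. We claim that
$$
\Gamma(u)\le-(1-u)\sigma-2(1-2\alpha)\tau u+Nu^2T\quad\text{if }\tau/2\le T\le\alpha_0p.\tag{14}
$$
Let $1+y_i$ be the eigenvalues of $Q=D_0^{-1}D_1$. Concavity gives $\log|D_0|\ge-\sum\log a_i$. Together with (7), this implies
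$$
\Gamma(u)\le-(1-u)\sigma+u\{\ell(\delta_1)-\operatorname{tr}Q\}+\sum_i\lambda(1+uy_i).\tag{15}
$$

To bound the middle term, put $P=D_0^{-1}-\gamma I$, so that $0\preceq P\preceq2\eta I$. Pairing $a_i$ with $a_{p+1-i}=2-a_i$ gives $\operatorname{tr}D_0=\sum1/a_i\le p/(1-\eta^2)$. Hence
$$
\operatorname{tr}P\ge p(1-\eta^2-\gamma)\ge2\tau\gamma.
$$
At most $T/\lambda(1-\alpha)$ of the $z_i$ are below $1-\alpha$, so
$$
\operatorname{tr}(PD_1)\ge\frac{1-\alpha}\gamma\Big(2\tau\gamma-\frac{2\eta T}{\lambda(1-\alpha)}\Big).
$$
Also $k\le T/\lambda(B^3)$ and $\eta T\le2\alpha_0\tau$. By (12), if $\alpha_0$ is small enough,
$$
\ell(\delta_1)-\operatorname{tr}Q=-\operatorname{tr}(PD_1)+\tfrac2n\operatorname{div}\delta_1\le-2(1-2\alpha)\tau.
$$

To bound the last term of (15), use $\lambda(1+y)=y^2\int_0^1s(1+sy)^{-1}ds$ and $1+y_i\le B^4a_1/\gamma$. These give
$$
\lambda(1+uy_i)\le(B^4a_1/\gamma)\,u^2\lambda(1+y_i),\qquad\|\gamma D_1-I\|^2\le2B^4T.
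$$
Since $Q=(I+P/\gamma)\gamma D_1$ and $\|P\|^2\le8\tau\eta$,
$$
\begin{aligned}
\sum_i\lambda(1+y_i)&=\sum_i\lambda(z_i)+\operatorname{tr}\lambda(I+P/\gamma)+\operatorname{tr}\{(\gamma D_1-I)P/\gamma\}\\
&\le T+4\tau\eta/\gamma^2+4B^2\sqrt{T\tau\eta}/\gamma\\
&\le B^2(1+3\sqrt\eta/\gamma)^2\,T,
\end{aligned}
$$
where the last line uses $\tau\le2T$. This proves (14).

Now suppose $T_0\le T\le T_1$. Since $NvT\le\tau$, (14) gives $\Gamma(v)\le-(1-v)\sigma-\tau v/2$. If $T>\alpha_0p$ then $v=0$, and the same bound follows from (7). We also have $(1-v)\eta+v\ge\max(\eta,v)$ and $\tau/(NT)\le v+\eta/(2\alpha_0)$. So (11) gives
$$
-\Gamma(v)\gtrsim\tau^2/T\quad\text{if }T_0\le T\le T_1.\tag{16}
$$

*Step 4: minimaxity.* The weight $w(T)$ is locally Lipschitz in $S$. So $\hat\Sigma$ is regular, and almost everywhere
$$
r(\hat\Sigma)=\Gamma(w)+\mathcal E,\qquad\mathcal E=\tfrac2n\,w'(T)\,dT(\delta_1-\delta_0).
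$$
On level sets of $T$ where $w$ is not differentiable, $\mathcal E=0$ almost everywhere. Since $K$ minimizes the criterion,
$$
dT(\delta_1-\delta_0)=-\gamma^{-1}\sum_ix_i\Psi'(x_i)\,(z_i-\gamma u_i^\top D_0u_i).
$$
Here $|\gamma u_i^\top D_0u_i-1|\le2\eta$ and $|x_i\Psi'(x_i)|\lesssim|x_i-1|$. Because $\lambda(x)$ is comparable to $\min\{(x-1)^2,|x-1|\}$, we have
$$
|x_i-1|\,(|z_i-1|+2\eta)\lesssim\lambda(x_i)+\eta^2.
$$
Since $p\eta^2\le2\tau$, it follows that $|\mathcal E|\lesssim T|w'(T)|/n$ for $T\ge T_0$. There are now four cases.

- If $T\le T_0$, then $r(\hat\Sigma)=r(\delta_1)\le0$ by (13).
- If $T_0<T\le T_0+\xi$, then $\Gamma(1)\le-\xi/2$ by (13). Also $\Gamma(v)\le-\xi/2$ by (16), because $\xi/\tau$ is small. Convexity gives $\Gamma(w)\le-\xi/2$. Here $|w'|\le5/\xi$, so $|\mathcal E|\lesssim\tau/(n\xi)\le\xi/M^2$. For large $M$ this gives $|\mathcal E|\le\xi/2$.
- If $T_0+\xi<T\le T_1$, then $w=v$ and $|\mathcal E|\lesssim\tau/(nT)$. Since $n\tau=p^2/2$ is large, (16) gives $|\mathcal E|\le-\Gamma(v)$. We also have $|\mathcal E|\le\xi/2$.
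- If $T>T_1$, then $r(\hat\Sigma)=r(\delta_0)\le0$.

Thus $r(\hat\Sigma)\le0$ and $|\mathcal E|\le\xi/2$ almost everywhere. By Proposition 2, $R(\hat\Sigma,\Sigma)\le R_*$.

*Step 5: the mean of $T$, and part 1.* Fix $K\in\mathcal K$ with $L(K,\Sigma)=\Delta$, and now evaluate the $x_i$ at this $K$. Since $\gamma\,\mathrm ES^{-1}=\Sigma^{-1}$,
$$
\mathrm E\sum_i\lambda(x_i)=\Delta-p\log\gamma-b(n)=\Delta+T_*-R_*.
$$

Let $\mu_i$ be the eigenvalues of $\Sigma^{-1}K$ in increasing order, and let $1/s$ be the smallest eigenvalue of $\Sigma^{-1}S$. Then $x_i\le s\mu_i$. We have $\theta(x)\le\theta_0x\,1\{x>B^2\}$, and $\lambda(\mu)/\mu$ increases for $\mu>1$. Treating $\mu_i>B$ and $\mu_i\le B$ separately gives
$$
\sum_i\theta(x_i)\le\theta_0s\frac B{\lambda(B)}\Delta+\theta_0Bp\,s\,1\{s>B\}.
$$

We use two standard facts. First, $\Pr(s^{-1/2}\le1-\sqrt\eta-t)\le e^{-nt^2/2}$ for $t>0$ (Davidson and Szarek, 2001, Theorem II.13). Second,
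$$
\mathrm Es^2\le\mathrm E\operatorname{tr}\{(\Sigma^{-1}S)^{-2}\}=\frac{n^2p(n-1)}{(n-p)(n-p-1)(n-p-3)}\lesssim p.
$$
By (9) and the Cauchy–Schwarz inequality, $\mathrm E[s1\{s>B\}]\lesssim1/n$, and so $\mathrm Es\le2B$. Using (9) again, and taking $M$ large,
$$
\mathrm ET\le(1+\alpha)\Delta+T_*-R_*+\xi.\tag{17}
$$

In part 1 we have $T_0=T_*-2\xi$, so (13) and Step 4 give
$$
r(\hat\Sigma)\le T-T_*+2\xi\quad\text{almost everywhere}.\tag{18}
$$
By Proposition 2 and (17),
$$
R(\hat\Sigma,\Sigma)\le(1+\alpha)\Delta+3\xi.\tag{19}
$$
This proves part 1.

*Step 6: part 2.* For $T_0\le T\le\alpha_0p$,
$$
-2\tau v+Nv^2T=\frac{\tau^2}N\Big(-\frac1T+\frac T{(\alpha_0p)^2}\Big),
$$
and $\tau^2/(\alpha_0p)\le\alpha\tau/2$ by (10). Using (14) in this range and (7) for $T>\alpha_0p$, we obtain
$$
\Gamma(v)\le-\tau^2/T+6\alpha\tau\quad\text{for all }T\ge T_0.\tag{20}
$$
Now $-\tau^2/T=T-2\tau-(T-\tau)^2/T$, and $(T-\tau)^2/T\ge8\alpha\tau$ for $T\ge T_0$. So $\Gamma(v)\le T-T_*$. By (13) and convexity, (18) and (19) hold for this tuning as well.

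Next fix $u\in[0,1]$. We always have $-\tau^2/T\le u^2T-2u\tau$. Where $\zeta>0$ we have $T\le(1+5\sqrt\alpha)\tau$, and hence
$$
T-2\tau-(u^2T-2u\tau)=(1-u)\{(1+u)T-2\tau\}\le10\sqrt\alpha\,\tau.
$$
Thus (13), (20) and convexity give $r(\hat\Sigma)\le u^2T-2u\tau+12\sqrt\alpha\,\tau$. By Proposition 2, (17) and (10),
$$
R(\hat\Sigma,\Sigma)\le(1+\alpha)u^2\Delta+(1-u)^2R_*+20\sqrt\alpha\,R_*.
$$

Put $\tilde\Delta=\Delta R_*/(\Delta+R_*)$ and take $u=R_*/(\Delta+R_*)$. The right side is then at most $(1+\alpha)\tilde\Delta+20\sqrt\alpha R_*$. If $\Delta\ge\varepsilon R_*/3$, then $\tilde\Delta\ge\varepsilon R_*/4$, and this bound is at most $(1+\varepsilon)\tilde\Delta$. Otherwise $\Delta\le(1+\varepsilon/3)\tilde\Delta$, and (19) gives the result. $\square$

### Proof of Corollary 2

The posterior distribution of $\Sigma^{-1}$ is Wishart with $n+\nu$ degrees of freedom. The Bayes rule is the inverse of its mean, and has posterior expected loss $b(n+\nu)$.

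Under the prior, $\mathrm E\Delta\le\mathrm EL(V/\nu,\Sigma)=b(\nu)$. Jensen's inequality and (8) give
$$
\mathrm E\frac{\Delta R_*}{\Delta+R_*}\le\frac{p(p+3)}{2(n+\nu-2p+2)}\le\frac{b(n+\nu)+2p/n}{1-2p/n},
$$
which proves the bound.

If part 2 held with a factor less than one, take $\nu=n$, $p_1=p_2\to\infty$ and $n/p\to\infty$. The same calculation would give an average risk below the Bayes risk. $\square$

### Proof of Theorem 3

Suppose that equivariant estimators with maximum risk at most $R_*$ exist for infinitely many $n$. Constants in this proof may depend on $G$. Put
$$
\Lambda=\frac1{16}\sum_i(p+1-2i)^2.
$$
Give $\mathcal S_p^+$ the invariant metric $\|S^{-1/2}ES^{-1/2}\|$, with distance $\operatorname{dist}$ and volume $\mu$. Define gradients by $dF(E)=\operatorname{tr}(\nabla F\,S^{-1/2}ES^{-1/2})$.

*Step 1: integration modulo $G$.* The group $G$ is reductive, hence unimodular. Let
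$$
e(S)=(\operatorname{tr}S+\operatorname{tr}S^{-1})^{-k},\qquad\varpi(S)=\int_Ge(gSg^\top)\,dg.
$$
Volumes grow at most exponentially, so for large $k$ the function $\varpi$ is finite and $e$ is $\mu$-integrable.

Put $\chi=e/\varpi$ and $\langle F\rangle=\int\chi F\,d\mu$. Then $\int_G\chi(gSg^\top)\,dg=1$. Inserting this identity and changing variables shows that
$$
\iint\chi(\Sigma)F(S,\Sigma)\,d\mu\,d\mu=\iint\chi(S)F(S,\Sigma)\,d\mu\,d\mu\tag{21}
$$
for every $F\ge0$ that is invariant under the joint action of $G$. The same follows for signed $F$ when the integrals converge absolutely.

Call a function *tame* if it is positive, $G$-invariant and continuously differentiable, and its logarithm has bounded gradient. The function $\varpi$ is tame, and $\langle\varpi\rangle<\infty$.

Let $\pi$ be tame with $\|\nabla\log\pi\|\le l$. For a random positive definite $Z$ with orthogonally invariant law, define $\tilde\pi(AA^\top)=\mathrm E\,\pi(AZA^\top)$. Suppose $H=\mathrm E\exp\{(l+1)\operatorname{dist}(I,Z)\}<\infty$. The curve $Ae^{tE/2}Ze^{tE/2}A^\top$ has speed at most $e^{\operatorname{dist}(I,Z)}\|E\|$ at $t=0$. Therefore
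$$
H^{-1}\le\tilde\pi/\pi\le H,\qquad\|\nabla\tilde\pi\|\le lH\pi,\tag{22}
$$
and $\tilde\pi$ is tame.

*Step 2: minimaxity implies a spectral bound.* Let $\pi$ be tame with $\langle\pi\rangle=1$. The density of $S$ with respect to $\mu$ is
$$
q(S,\Sigma)\propto|W|^{n/2}e^{-n\operatorname{tr}W/2},\qquad W=S^{1/2}\Sigma^{-1}S^{1/2}.
$$
It is also a probability density in $\Sigma$, under which $nW\sim\text{Wishart}_p(I,n)$. So $m_n(S)=\int q(S,\Sigma)\pi(\Sigma)\,d\mu(\Sigma)$ is an average of the kind in Step 1, with $Z=W^{-1}$.

As $n\to\infty$, $W\to I$ in probability, and each fixed moment of $\operatorname{tr}W+\operatorname{tr}W^{-1}$ is eventually bounded. Hence (22) holds uniformly for large $n$. By uniform integrability, $m_n\to\pi$ and $\nabla m_n\to\nabla\pi$ pointwise.

Differentiating $q$ in $S$ shows that the posterior mean of $W$ is
$$
A_n=I-\tfrac2n\nabla\log m_n.
$$
For an equivariant $\delta$, the loss $\operatorname{tr}(WD)-\log|D|-\log|W|-p$ is jointly invariant. Applying (21) and minimizing over $D$ gives
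$$
\langle\pi R(\delta,\cdot)\rangle-b(n)=\big\langle m_n\{\operatorname{tr}(A_nD)-\log|D|-p\}\big\rangle\ge\langle m_n\log|A_n|\rangle.
$$
Thus $\sum\log a_i\ge\langle m_n\log|A_n|\rangle$ for infinitely many $n$.

Because $m_n$ is scale invariant, $\nabla\log m_n$ is traceless. So $n^2\log|A_n|$ converges boundedly to $-2\|\nabla\log\pi\|^2$, while $n^2\sum\log a_i\to-8\Lambda$. Dominated convergence, with $\pi$ proportional to $u^2$, yields
$$
\langle\|\nabla u\|^2\rangle\ge\Lambda\langle u^2\rangle\quad\text{for every tame }u\text{ with }\langle u^2\rangle<\infty.\tag{23}
$$

*Step 3: decay of the heat semigroup.* Let $P_t$ be the semigroup generated by the Laplacian on $\mathcal S_p^+$, with kernel $k_t$. Each $P_t$ is an average of the kind in Step 1, and by (21) it is symmetric for $\langle\cdot\rangle$.

Put $u_0=\sqrt\varpi$ and $F(t)=\langle u_0P_tu_0\rangle$. With $u=P_{t/2}u_0$, (21) gives
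$$
F(t)-F(t+s)=\frac12\iint\chi(S)k_s(S,\Sigma)\{u(S)-u(\Sigma)\}^2\,d\mu\,d\mu.
$$
Divide by $s$ and let $s\downarrow0$. By Fatou's lemma and (23), the lower limit is at least $\langle\|\nabla u\|^2\rangle\ge\Lambda F(t)$. So $\log F$ is nonincreasing, with derivative at most $-\Lambda$ almost everywhere. It follows that
$$
F(t)\le F(0)e^{-\Lambda t}.\tag{24}
$$

*Step 4: the contradiction.* We use the heat kernel estimate for symmetric spaces of Anker and Ji (1999) and Anker and Ostellari (2003). Applied to $SL_p/SO_p$ and multiplied by the Gaussian kernel in the log-determinant, it gives constants $c,m>0$ such that, for $t\ge1$,
$$
k_t(S,\Sigma)\ge c\,\{t+\operatorname{dist}(S,\Sigma)\}^{-m}\exp\Big\{-\Lambda t-\frac{f(S,\Sigma)}4-\frac{\operatorname{dist}(S,\Sigma)^2}{4t}\Big\}.\tag{25}
$$
Here $f$ is as in the proof of Theorem 1. The constants $c$ and $m$ may change from line to line below.

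Since $\beta_G>1/2$, there is $X_0\in\mathfrak p$ with $\|X_0\|=1$ and
$$
2\iota:=\rho_G(X_0)/2-\rho(X_0)/4>0.
$$
For large $s$, (1) shows that the set $\{e^X:X\in\mathfrak p,\ \|X-sX_0\|\le1\}$ has measure at least $cs^{-m}e^{s\rho_G(X_0)/2}$ in $\mathcal K$.

Let $\mathcal U_s$ be the unit neighborhood of this set in $\mathcal S_p^+$. All unit balls have the same volume, and each meets $\mathcal K$ in a set of uniformly bounded measure. By Fubini's theorem, $\mu(\mathcal U_s)\ge cs^{-m}e^{s\rho_G(X_0)/2}$.

The function $u_0$ is bounded below on $\mathcal U_s$, uniformly in $s$, because it is tame and constant on $\mathcal K$. For $S$ in the unit ball about $I$ and $\Sigma\in\mathcal U_s$,
$$
f(S,\Sigma)\le s\rho(X_0)+O(1),\qquad\operatorname{dist}(S,\Sigma)\le s+3.
$$
Restrict the double integral defining $F(t)$ to these pairs, and take $t=s/\iota$. Then (25) gives
$$
F(t)\ge c\,s^{-m}e^{-\Lambda t+\iota s}.
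$$
For large $s$ this contradicts (24). $\square$
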